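\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EF}{\mathbb{E}_{\mathcal F}}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{A Short Convergence Analysis of Federated Bilevel Optimization\\ via Aggregated Iterative Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FBO-AggITD algorithm of Xiao and Ji solves the lower level of a federated bilevel problem and estimates the hypergradient within one communication loop. Its published convergence proof estimates differences of Hessian products, couples the client drift to every other error, and imports a convergence theorem for the lower-level solver. We give a short, self-contained proof that avoids all three steps. One pathwise induction controls the drift at both levels, and one scalar recursion controls the bias. We recover the rate and its constants under weaker hypotheses, with no bound on client heterogeneity. The published statement needs one correction: it allows lower-level stepsizes larger than the value used in its proof, and a scalar example shows that it fails for such stepsizes. Our bound covers the entire published range, with the necessary extra noise term made explicit.
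\end{abstract}

\section{Introduction}
Hyperparameter tuning and representation learning on distributed data lead to nested problems in which both objectives are averages over $m$ clients:
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^{d_1}} f(x)=\frac1m\sum_{i=1}^m f_i(x,y^*(x)),\qquad
y^*(x)=\argmin_{y\in\mathbb R^{d_2}}\frac1m\sum_{i=1}^m g_i(x,y).
\end{equation}
Client $i$ accesses $f_i=\E F_i(\cdot\,;\xi)$ and $g_i=\E G_i(\cdot\,;\zeta)$ through samples. The hypergradient $\nabla f(x)$ involves the inverse of an averaged Hessian, which no client holds. \citet{xiao} approximate it by aggregated iterative differentiation (AggITD), which works along the lower-level trajectory and so needs no communication loop of its own.

Their main result (Theorem 1 there) concerns $K$ outer iterations with $N$ lower-level rounds each. Let $\lambda$ be the stepsize of the estimator, and let $\mu$ and $L_g$ be the strong convexity and smoothness constants of the lower level. For upper- and lower-level stepsizes
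\begin{equation}\label{eq:window}
\alpha=\min\Big\{\bar\alpha_1,\bar\alpha_2,\bar\alpha_3,\frac{\bar\alpha}{\sqrt K}\Big\},\qquad
\beta_k\in\Big[\max\Big\{\frac{\bar\beta\alpha}{N},\frac{\lambda}{10}\Big\},\ \min\Big\{1,\lambda,\frac1{6L_g}\Big\}\Big],
\end{equation}
and with constants recalled in Section~\ref{sec:conv}, it asserts that
\begin{equation}\label{eq:XJ}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|^2=\mathcal O\Big(\frac1{K\min_j\bar\alpha_j}+\frac1{\bar\alpha\sqrt K}+\frac{\bar\alpha\max\{c_0,c_1\sigma_h^2,c_2,c_3\}}{\sqrt K}+(1-\lambda\mu)^{2N}\Big).
\end{equation}

\subsection{Main contributions}
We analyze the same algorithm using only the implicit function theorem and textbook inequalities. Table~\ref{tab} compares the two proofs.

\medskip\noindent{\bf One drift bound for both levels.} Each local correction evaluates the same sample at two points. Hence, on every sample path, the local directions stay within $\|h\|/5$ of the broadcast direction $h$. This separates the upper-level drift from all other errors, and it gives the lower-level contraction in a few lines.

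\medskip\noindent{\bf One recursion for the bias.} The conditional mean of AggITD is computed by a contracting linear iteration. We compare that iteration directly with the exact Hessian-inverse-vector product, so no two matrix products are ever compared.

\medskip\noindent{\bf A corrected statement under weaker hypotheses.} Just before its final summation, the original proof replaces $N\beta_k^2$ by $\bar\beta^2\alpha^2/N$. Within \eqref{eq:window}, this step is valid only for $\beta_k=\bar\beta\alpha/N$. In fact, \eqref{eq:XJ} does not hold throughout \eqref{eq:window} (Proposition~\ref{prop:counter}). We prove it on the whole range with $c_3$ multiplied by $\omega=\max_kN\beta_k/(\bar\beta\alpha)$. This is exactly \eqref{eq:XJ} whenever $\omega=\mathcal O(1)$, and the original argument treats $\omega=1$. We also remove the dissimilarity assumption and the condition $\beta_k\ge\lambda/10$. Without the latter, $\omega=1$ is admissible for every $K$.

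\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.6cm}|p{6.3cm}|p{4.6cm}|}\hline
\textbf{Ingredient} & \citet{xiao} & This paper\\\hline
Estimator bias & Differences of Hessian products and nested weighted sums & One scalar recursion\\\hline
Client drift & Mean-square recursion involving the bias, the hypergradient and the lower-level error & One pathwise induction\\\hline
Lower-level contraction & Quoted from \citet{mitra} & Proved from that induction\\\hline
\end{tabular}
\caption{The three steps that are replaced.}\label{tab}
\end{table}

\subsection{Related work}
\noindent{\bf Bilevel optimization.} The randomized Neumann estimator and the smoothness bound for $f$ go back to \citet{ghadimi}. \citet{chen} introduced the potential $f(x)+\eta\|y-y^*(x)\|^2$ and used the smoothness of $y^*$ to control it. Like Xiao and Ji, we follow their argument in our last step, though we count only the lower-level error in excess of its noise level. \citet{li} wrote sums of Hessian products as linear recursions and bounded the errors by contraction. The mean of AggITD is an instance of their forward mode, and our bias bound applies their idea. Related recursions are run as algorithms by \citet{arbel}, \citet{dagreou} and \citet{zhou}.

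\medskip\noindent{\bf Federated learning.} The local updates are of the FedSVRG and FedLin type \citep{konecny,mitra}. Bounding the drift by the size of the global gradient is part of the deterministic analysis of \citet{mitra}, and Lemma~\ref{lem:drift} is a samplewise version that needs no convexity. The three-point inequality in the proof of Lemma~\ref{lem:lower} is used in the same way for SCAFFOLD \citep{karimireddy}.

\medskip\noindent{\bf Federated bilevel optimization.} FedNest \citep{tarzanagh} is the closest predecessor of FBO-AggITD and uses a separate loop for the Hessian inverse. FedMBO \citep{huang} and SimFBO \citep{yang} achieve a linear speedup in the number of clients. These are different algorithms, and their theorems do not cover AggITD. We know of no analysis of FBO-AggITD besides the original one.

\medskip\noindent{\bf Notations.} Norms are Euclidean or spectral, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. For $z=(x,y)$, the client averages are written $f(z)$ and $g(z)$, while $f(x)$ is the objective in \eqref{eq:problem}. We set $H=\nabla_y^2g$ and $J=\nabla_x\nabla_yg\in\mathbb R^{d_1\times d_2}$.

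\section{Federated Hypergradient Computation}
\noindent{\bf Federated hypergradient.} Put $z^*=(x,y^*(x))$. Under the assumptions of Section~\ref{sec:assum}, the implicit function theorem shows that $y^*$ has Jacobian $-H(z^*)^{-1}J(z^*)^\top$. Therefore
\begin{equation}\label{eq:hyper}
\nabla f(x)=\nabla_xf(z^*)-J(z^*)v^*(x),\qquad v^*(x)=H(z^*)^{-1}\nabla_yf(z^*).
\end{equation}

\noindent{\bf The AggITD estimator.} Let $y^0,\dots,y^N$ be the lower-level iterates at $x$, where $N\ge1$, and put $z^t=(x,y^t)$. With $Q$ uniform on $\{0,\dots,N\}$, the estimator is
\begin{equation}\label{eq:agg}
\widetilde h=\widehat{\nabla_xf}(z^N)-\lambda(N+1)\,\widehat J(z^N)\big(I-\lambda\widehat H(z^N)\big)\cdots\big(I-\lambda\widehat H(z^{Q+1})\big)\widehat{\nabla_yf}(z^Q).
\end{equation}
A hat denotes the client average of freshly sampled derivatives, and an empty product is $I$. This is the estimator displayed and analyzed by \citet{xiao}.\footnote{Their pseudocode omits $\lambda$ in the Hessian step and stops one index early. We follow the formula in their Section 2.2 and appendix.}

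\section{The FBO-AggITD Algorithm}
Both levels use the same routine. Given a point $w$, a direction $h$, a stepsize $\gamma$ and maps $A^i_\upsilon$, client $i$ takes $\tau_i\ge1$ steps from $w^i_0=w$, and the server averages the results:
\begin{equation}\label{eq:round}
w^i_{\upsilon+1}=w^i_\upsilon-\frac{\gamma}{\tau_i}\big(h+A^i_\upsilon(w^i_\upsilon)-A^i_\upsilon(w)\big),\qquad w_+=\frac1m\sum_{i=1}^mw^i_{\tau_i}.
\end{equation}
Outer iteration $k$ starts from $x=x_k$ and $y^0=y_k$ and has three stages.
\begin{enumerate}
\item {\bf One-Round-Lower}, for $t=0,\dots,N-1$. Form $q^t=\frac1m\sum_i\nabla_yG_i(x,y^t;\zeta_{i,t})$. Obtain $y^{t+1}$ from \eqref{eq:round} with $(w,h,\gamma)=(y^t,q^t,\beta_k)$ and $A^i_\upsilon=\nabla_yG_i(x,\cdot\,;\zeta^i_\upsilon)$.
\item {\bf AggITD.} Form $\widetilde h$ by \eqref{eq:agg}, accumulating the product during the rounds above. Set $y_{k+1}=y^N$.
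\item {\bf One-Round-Upper.} Obtain $x_{k+1}$ from \eqref{eq:round} with $(w,h,\gamma)=(x,\widetilde h,\alpha)$ and $A^i_\upsilon=\nabla_xF_i(\cdot\,,y^N;\xi^i_\upsilon)$.
\end{enumerate}
All samples and all indices $Q$ are drawn independently. The initial point and the stepsizes are deterministic.

\section{Main Results}
\subsection{Definitions and Assumptions}\label{sec:assum}
A random point $\bar x$ is \emph{$\epsilon$-accurate stationary} if $\E\|\nabla f(\bar x)\|^2\le\epsilon$. The following conditions hold for every client and every sample, and Lipschitz continuity refers to $z=(x,y)$.

\begin{assum}\label{a1}
$G_i(x,\cdot\,;\zeta)$ is $\mu$-strongly convex.
\end{assum}
\begin{assum}
$F_i$, $\nabla F_i$ and $\nabla G_i$ are Lipschitz with positive constants $M$, $L_f$ and $L_g$, respectively. The two gradients have means $\nabla f_i$ and $\nabla g_i$.
\end{assum}
\begin{assum}
$\nabla_x\nabla_yG_i$ and $\nabla_y^2G_i$ are $\rho$-Lipschitz, with means $\nabla_x\nabla_yg_i$ and $\nabla_y^2g_i$.
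\end{assum}
\begin{assum}\label{a4}
$\E\|\nabla_yG_i(z;\zeta)-\nabla_yg_i(z)\|^2\le\sigma_1^2$ for all $z$.
\end{assum}

These are the assumptions of \citet{xiao} without their bounds on the client dissimilarity and the upper-level variance. From now on we suppose that Assumptions~\ref{a1}--\ref{a4} hold and that $0<\lambda\le1/L_g$. Define
\begin{gather*}
\kappa=\frac{L_g}{\mu},\qquad \theta=1-\lambda\mu,\qquad \ell=L_f+\frac{\rho M}{\mu},\qquad M_f=(1+\kappa)\ell,\qquad \eta=\frac{M_f}{\kappa},\\
L_f'=(1+\kappa)M_f,\qquad L_{yx}=\frac{\rho(1+\kappa)^2}{\mu},\qquad c_0=2L_f'+4\kappa M_f+2L_{yx},\\
\sigma_h^2=\frac{\lambda(N+1)L_g^2M^2}{\mu},\qquad D^2=3(M^2+\sigma_h^2),\qquad W_0=f(x_0)-\inf_x f(x)+\eta\|y_0-y^*(x_0)\|^2.
\end{gather*}
The constants $M_f,\eta,L_f',L_{yx},c_0,\sigma_h$ equal those of the original paper, where $\kappa$ is called $L_y$. As is implicit there, we take $f$ to be bounded below.

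\subsection{Estimation Properties for AggITD}
Fix an outer iteration and put $\delta^t=y^t-y^*(x)$. Let $\EF$ denote expectation conditional on all earlier iterations and on the samples of the present One-Round-Lower calls. This conditioning fixes $x$ and the whole path $y^0,\dots,y^N$.

\begin{proposition}\label{prop:est}
If $\|\delta^t\|_{L^2}\le R$ for $0\le t\le N$, then
\[
\|\EF\widetilde h-\nabla f(x)\|_{L^2}\le M_fR+\kappa M\theta^{N+1},\qquad \EF\|\widetilde h\|^2\le2(M^2+\sigma_h^2).
\]
\end{proposition}

Only a common bound on the errors $\delta^t$ enters, and their rate of decay plays no role. This is why we need no relation between $\lambda$ and $\beta_k$.

\subsection{Convergence and Complexity Analysis}\label{sec:conv}
The local steps are controlled by one deterministic fact.

\begin{lemma}[Client drift]\label{lem:drift}
If the maps in \eqref{eq:round} are $L$-Lipschitz and $0<\gamma\le1/(6L)$, then for all $i$ and $0\le\upsilon\le\tau_i$,
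\[
\|w^i_\upsilon-w\|\le\tfrac65\gamma\|h\|,\qquad \|w_+-w\|\le\tfrac65\gamma\|h\|,\qquad \|w_+-w+\gamma h\|\le\tfrac65\gamma^2L\|h\|.
\]
\end{lemma}

At the lower level, convexity turns this into a contraction.

\begin{lemma}[Lower-level contraction]\label{lem:lower}
If $0<\beta_k\le1/(6L_g)$, then for $0\le t<N$,
\[
\E\|\delta^{t+1}\|^2\le\big(1-\tfrac12\mu\beta_k\big)\E\|\delta^t\|^2+2\beta_k^2\sigma_1^2.
\]
\end{lemma}

Together with Proposition~\ref{prop:est}, the two lemmas give the general bound.

\begin{theorem}\label{thm}
Let $0<\alpha\le1/(3\kappa M_f)$ and $\hat\beta=(8\kappa M_f+\eta L_{yx}D^2\alpha)/\mu$. If $\hat\beta\alpha/N\le\beta_k\le\beta\le1/(6L_g)$ for all $k$, then
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|^2\le\frac{2W_0}{\alpha K}+c_0D^2\alpha+4\eta\hat\beta\beta\sigma_1^2+4\kappa^2M^2\theta^{2N+2}.
\]
\end{theorem}

To recover \eqref{eq:XJ}, recall the constants of \citet{xiao}. The parameter $\bar\alpha>0$ is free, and
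\[
\bar\alpha_1=\frac1{4c_0},\qquad\bar\alpha_2=\frac1{324M_f^2+6M_f},\qquad\bar\alpha_3=\frac{N\min\{1,\lambda,1/(6L_g)\}}{2\bar\beta}.
\]
Discarding nonnegative terms from their definitions of the remaining constants gives all that we need:
\begin{equation}\label{eq:const}
\bar\beta\ge\frac{11\kappa M_f+\eta L_{yx}(8M^2+4\sigma_h^2)\bar\alpha_2}{\mu},\qquad c_1,c_2\ge c_0,\qquad c_3\ge\frac{25\eta\bar\beta^2}{N}.
\end{equation}

\begin{corollary}[The theorem of Xiao and Ji]\label{cor:XJ}
Take $\alpha$ as in \eqref{eq:window} and any $\beta_k\in[\bar\beta\alpha/N,\,1/(6L_g)]$. With $\omega=\max_kN\beta_k/(\bar\beta\alpha)$,
\begin{align*}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|^2\le{}&\frac{2W_0}{K\min_j\bar\alpha_j}+\frac{2W_0}{\bar\alpha\sqrt K}
+\frac{\bar\alpha\big(3c_0M^2+3c_1\sigma_h^2+\frac4{25}\omega c_3\sigma_1^2\big)}{\sqrt K}\\
&+4\kappa^2M^2(1-\lambda\mu)^{2N+2}.
\end{align*}
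In particular, \eqref{eq:XJ} holds if $\omega=\mathcal O(1)$. If $\sigma_1=0$, it holds for all these stepsizes.
\end{corollary}

The interval in the corollary contains the one in \eqref{eq:window}. The choice $\omega=1$ is always available, because $\alpha\le\bar\alpha_3$. The next example shows that the factor $\omega$ cannot simply be deleted.

\begin{proposition}\label{prop:counter}
Let $m=\tau_1=d_1=d_2=1$, let $\zeta$ be uniform on $\{-1,1\}$, and set
\[
F(x,y)=-\cos x+(1-\cos y)\sin x,\qquad G(x,y;\zeta)=\tfrac12(y-\zeta)^2.
\]
All assumptions of \citet{xiao} hold, with $\mu=L_g=1$. For any fixed $\lambda\in(0,1]$, $N$ and $\bar\alpha$, and any stepsizes satisfying \eqref{eq:window},
\[
\liminf_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|^2\ge\frac14\Big(1-\cos\frac{\lambda}{10}\Big)^2.
\]
\end{proposition}

By contrast, \eqref{eq:XJ} would bound this limit by $\mathcal O((1-\lambda)^{2N})$, which is zero for $\lambda=1$ and otherwise tends to zero as $N$ grows.

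For the complexity we use the original convention that $L_f,L_g,M,\rho,\sigma_1,W_0$ and the $\tau_i$ are constants.

\begin{corollary}\label{cor:complexity}
Let $\lambda=1/L_g$, $\kappa\le N=\mathcal O(\kappa^2\sqrt K)$, $\alpha=c\kappa^{-4}/\sqrt K$ for a small enough constant $c>0$, and $\beta_k=\hat\beta\alpha/N$. Then
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|^2=\mathcal O\Big(\frac{\kappa^4+N}{\sqrt K}+\kappa^2e^{-2N/\kappa}\Big).
\]
Consequently, $\widetilde{\mathcal O}(\kappa^9\epsilon^{-2})$ samples per client suffice for an $\epsilon$-accurate stationary point.
\end{corollary}

Here $\widetilde{\mathcal O}$ hides logarithms. They come from the truncation term, which the original corollary leaves out, and they agree with Table 1 of \citet{xiao}.

\section{Conclusions}
The convergence of FBO-AggITD rests on two properties of its updates. Local steps follow the broadcast direction on every sample path, and the mean of the estimator follows a contracting linear recursion. With these, the usual potential argument gives the published rate under arbitrary client heterogeneity, provided that the lower-level stepsize decreases along with the upper-level one.

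\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Notations and Regularity}
We write $y^*$ and $v^*$ for $y^*(x)$ and $v^*(x)$. The assumptions give $\mu I\preceq H\preceq L_gI$, and hence $\|I-\lambda H\|\le\theta$. They also give $\|J\|\le L_g$ and $\|\nabla_xf(z)\|,\|\nabla_yf(z)\|\le M$. The hatted quantities in \eqref{eq:agg} satisfy the same bounds. The next lemma is standard \citep{ghadimi,chen}, and we include its proof.

\begin{lemma}\label{lem:reg}
For all $z$ and $v$,
\begin{align}
\|\nabla_yf(z)-H(z)v^*\|&\le\ell\|z-z^*\|,\label{eq:resy}\\
\|\nabla_xf(z)-J(z)v-\nabla f(x)\|&\le\ell\|z-z^*\|+L_g\|v-v^*\|.\label{eq:resx}
\end{align}
The map $y^*$ is $\kappa$-Lipschitz, its Jacobian is $L_{yx}$-Lipschitz, and $x\mapsto\nabla f(x)$ is $L_f'$-Lipschitz.
\end{lemma}
\begin{proof}
Since $\|v^*\|\le M/\mu$, the maps $\nabla_yf-Hv^*$ and $\nabla_xf-Jv^*$ are $\ell$-Lipschitz in $z$. By \eqref{eq:hyper}, their values at $z^*$ are $0$ and $\nabla f(x)$. This gives \eqref{eq:resy} and \eqref{eq:resx}.

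The Jacobian $-H^{-1}J^\top$ of $y^*$ has norm at most $\kappa$. Now take $z=(x',y^*(x'))$ and $v=v^*(x')$. The left side of \eqref{eq:resy} is $\|H(z)(v-v^*)\|\ge\mu\|v-v^*\|$. So \eqref{eq:resx} gives
\[
\|\nabla f(x')-\nabla f(x)\|\le(1+\kappa)\ell\|z-z^*\|\le(1+\kappa)^2\ell\|x'-x\|=L_f'\|x'-x\|.
\]
Finally, apply this bound to the upper objectives $\langle b,y\rangle$ with $\|b\|=1$. For them $\ell=\rho/\mu$, which gives the constant $L_{yx}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:est}}
The index $Q$ and the samples in \eqref{eq:agg} are independent of each other and of the conditioning. Averaging over them gives $\EF\widetilde h=\nabla_xf(z^N)-J(z^N)v^N$, where
\[
v^N=\lambda\sum_{j=0}^N\big(I-\lambda H(z^N)\big)\cdots\big(I-\lambda H(z^{j+1})\big)\nabla_yf(z^j).
\]
This sum is generated by $v^{-1}=0$ and $v^t=(I-\lambda H(z^t))v^{t-1}+\lambda\nabla_yf(z^t)$. Subtracting $v^*$, we have
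\[
v^t-v^*=\big(I-\lambda H(z^t)\big)(v^{t-1}-v^*)+\lambda\big(\nabla_yf(z^t)-H(z^t)v^*\big).
\]
By \eqref{eq:resy}, $\|v^t-v^*\|_{L^2}\le\theta\|v^{t-1}-v^*\|_{L^2}+\lambda\ell R$. Hence $\|v^N-v^*\|_{L^2}\le(\theta^{N+1}M+\ell R)/\mu$, and \eqref{eq:resx} gives the bias bound.

For the second moment, combine
\[
\|\widetilde h\|\le M+\lambda(N+1)L_gM\theta^{N-Q}\qquad\text{with}\qquad \E\,\theta^{2(N-Q)}\le\frac1{(N+1)\lambda\mu}.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm} and Its Corollaries}
\subsection{Proof of Lemma~\ref{lem:drift}}
Suppose that the first bound holds at all steps before $\upsilon$. Then each direction used so far is within $\frac65\gamma L\|h\|\le\frac15\|h\|$ of $h$, and so has norm at most $\frac65\|h\|$. At most $\tau_i$ steps with stepsize $\gamma/\tau_i$ have been taken, so the bound holds at step $\upsilon$. The other two bounds follow because $(w-w_+)/\gamma$ is a convex combination of these directions.\hfill$\square$

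\subsection{Proof of Lemma~\ref{lem:lower}}
Condition on the history before round $t$ and suppress $x$. Write $y=y^t$, $q=q^t$, $\delta=\delta^t$ and $\Gamma=g(y)-g(y^*)\ge\frac\mu2\|\delta\|^2$. Smoothness gives $\E\|q\|^2\le\|\nabla g(y)\|^2+\sigma_1^2\le2L_g\Gamma+\sigma_1^2$.

At a local iterate $y^i_\upsilon$, bound $g_i(y)$ from above by smoothness and $g_i(y^*)$ from below by convexity. Subtracting the two bounds gives
\[
\langle\nabla g_i(y^i_\upsilon),\delta\rangle\ge g_i(y)-g_i(y^*)-\tfrac12L_g\|y^i_\upsilon-y\|^2.
\]
The terms $q-\nabla G_i(y;\zeta^i_\upsilon)$ have mean zero after averaging over the clients, so
\[
\E[y^{t+1}-y]=-\frac{\beta_k}m\sum_{i=1}^m\frac1{\tau_i}\sum_{\upsilon=0}^{\tau_i-1}\E\nabla g_i(y^i_\upsilon).
\]
By Lemma~\ref{lem:drift}, both $\|y^i_\upsilon-y\|$ and $\|y^{t+1}-y\|$ are at most $\frac65\beta_k\|q\|$. Expanding the square and using $\beta_kL_g\le\frac16$, we obtain
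\begin{align*}
\E\|\delta^{t+1}\|^2&\le\|\delta\|^2-2\beta_k\Gamma+\tfrac{36}{25}(1+\beta_kL_g)\beta_k^2\,\E\|q\|^2\\
&\le\|\delta\|^2-2\beta_k\Gamma+2\beta_k^2(2L_g\Gamma+\sigma_1^2)\ \le\ \|\delta\|^2-\beta_k\Gamma+2\beta_k^2\sigma_1^2.
\end{align*}
Now use $\Gamma\ge\frac\mu2\|\delta\|^2$ and remove the conditioning.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm}}
Define the lower-level noise level and the error in excess of it by
\[
s=4\beta\sigma_1^2/\mu,\qquad u_k=\max\big\{\E\|y_k-y^*(x_k)\|^2-s,\ 0\big\}.
\]
Put $a=\alpha\kappa M_f\le\frac13$ and $r=2a+\frac12\eta L_{yx}D^2\alpha^2$. Then $\eta a=\alpha M_f^2$ and $r+2a=\frac12\mu\hat\beta\alpha\le\frac12N\mu\beta_k$. Fix $k$ and write $x=x_k$, $x_+=x_{k+1}$.

Lemma~\ref{lem:lower} gives $\E\|\delta^{t+1}\|^2-s\le(1-\frac12\mu\beta_k)(\E\|\delta^t\|^2-s)$. Therefore
\begin{equation}\label{eq:path}
\E\|\delta^t\|^2\le s+u_k\quad(0\le t\le N),\qquad \E\|\delta^N\|^2\le s+e^{-r-2a}u_k.
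\end{equation}
Let $d=(x-x_+)/\alpha$ and $\bar d=\EF d$. Since $\alpha L_f\le a/2\le\frac16$, Lemma~\ref{lem:drift} gives $\|d\|\le\frac65\|\widetilde h\|$ and $\|d-\widetilde h\|\le\frac65\alpha L_f\|\widetilde h\|$. By Proposition~\ref{prop:est},
\begin{equation}\label{eq:dir}
\EF\|d\|^2\le D^2,\qquad\|\bar d-\nabla f(x)\|_{L^2}\le M_f\sqrt{s+u_k}+\kappa M\theta^{N+1}+\alpha L_fD.
\end{equation}

\noindent{\bf The objective.} By Lemma~\ref{lem:reg}, $\EF f(x_+)\le f(x)-\alpha\langle\nabla f(x),\bar d\rangle+\frac12L_f'\alpha^2D^2$. Write $2\langle\nabla f(x),\bar d\rangle=\|\nabla f(x)\|^2+\|\bar d\|^2-\|\bar d-\nabla f(x)\|^2$. Bound the last term by \eqref{eq:dir}, using $(p_1+p_2+p_3)^2\le2p_1^2+4p_2^2+4p_3^2$. This gives
\begin{align}\label{eq:A}
\E f(x_+)\le{}&\E f(x)-\tfrac\alpha2\E\|\nabla f(x)\|^2-\tfrac\alpha2\E\|\bar d\|^2+\eta a(s+u_k)\nonumber\\
&+2\alpha\kappa^2M^2\theta^{2N+2}+\big(\tfrac12L_f'+2\alpha L_f^2\big)\alpha^2D^2.
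\end{align}

\noindent{\bf The warm start.} Let $\Delta=y^*(x_+)-y^*(x)$, so that $y_{k+1}-y^*(x_+)=\delta^N-\Delta$. Lemma~\ref{lem:reg} and a first-order expansion of $y^*$ at $x$ give
\[
\EF\|\Delta\|^2\le\kappa^2\alpha^2D^2,\qquad\|\EF\Delta\|\le\kappa\alpha\|\bar d\|+\tfrac12L_{yx}\alpha^2D^2.
\]
Hence
\begin{align*}
\eta\,\EF\|\delta^N-\Delta\|^2&\le\eta\|\delta^N\|^2+2\alpha M_f\|\delta^N\|\|\bar d\|+\big(L_{yx}\,\eta\|\delta^N\|+\kappa M_f\big)\alpha^2D^2\\
&\le\eta(1+r)\|\delta^N\|^2+\tfrac\alpha2\|\bar d\|^2+\big(\tfrac12L_{yx}+\kappa M_f\big)\alpha^2D^2.
\end{align*}
The second line uses $2M_f\|\delta^N\|\|\bar d\|\le2M_f^2\|\delta^N\|^2+\frac12\|\bar d\|^2$ and $\eta\|\delta^N\|\le\frac12(1+\eta^2\|\delta^N\|^2)$. Take expectations, insert \eqref{eq:path} and subtract $\eta s$. Since $(1+r)e^{-r-2a}\le e^{-2a}\le1-a$, we get
\begin{equation}\label{eq:B}
\eta u_{k+1}\le\eta(1-a)u_k+\eta rs+\tfrac\alpha2\E\|\bar d\|^2+\big(\tfrac12L_{yx}+\kappa M_f\big)\alpha^2D^2.
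\end{equation}
Taking the maximum with $0$ in $u_{k+1}$ is allowed because the right side is nonnegative.

\medskip\noindent{\bf The sum.} Add \eqref{eq:A} and \eqref{eq:B}. The terms $\frac\alpha2\E\|\bar d\|^2$ and $\eta au_k$ cancel. Moreover, $2\alpha L_f^2\le\kappa M_f$ and $(r+a)s\le2\alpha\hat\beta\beta\sigma_1^2$. Thus $V_k=\E f(x_k)-\inf_xf(x)+\eta u_k$ satisfies
\[
\tfrac\alpha2\E\|\nabla f(x_k)\|^2\le V_k-V_{k+1}+\tfrac\alpha2\big(c_0D^2\alpha+4\eta\hat\beta\beta\sigma_1^2+4\kappa^2M^2\theta^{2N+2}\big).
\]
Sum over $k<K$ and use $V_0\le W_0$ and $V_K\ge0$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:XJ}}
We have $\alpha\le\bar\alpha_1\le1/(16\kappa M_f)$. Also $\hat\beta\le\bar\beta$, by \eqref{eq:const} and $\alpha\le\bar\alpha_2$. So Theorem~\ref{thm} applies with $\beta=\max_k\beta_k=\omega\bar\beta\alpha/N$. By \eqref{eq:const}, $4\eta\hat\beta\beta\le\frac4{25}\omega c_3\alpha$ and $c_0D^2\le3c_0M^2+3c_1\sigma_h^2$. It remains to use $\alpha\le\bar\alpha/\sqrt K$ and $1/\alpha\le1/\min_j\bar\alpha_j+\sqrt K/\bar\alpha$.\hfill$\square$

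\subsection{Proof of Corollary~\ref{cor:complexity}}
Here $\eta=\mathcal O(\kappa)$ and $D^2=\mathcal O(\kappa N)$, while $\kappa M_f$, $L_{yx}$ and $c_0$ are $\mathcal O(\kappa^3)$. For $c\le1$, it follows that $\hat\beta=\mathcal O(\kappa^4+\kappa^2N/\sqrt K)=\mathcal O(\kappa^4)$ and $\beta_k=\mathcal O(c/(N\sqrt K))$. So Theorem~\ref{thm} applies with $\beta=\beta_k$ once $c$ is small. Its four terms are of order at most
\[
\frac{\kappa^4}{\sqrt K},\qquad\frac N{\sqrt K},\qquad\frac{\kappa^5}{N\sqrt K},\qquad\kappa^2e^{-2N/\kappa}.
\]
Given $\epsilon\le1$, take $N=\lceil\kappa\log(C\kappa/\epsilon)\rceil$ and $K=\lceil C(\kappa^4+N)^2\epsilon^{-2}\rceil$ for a large constant $C$. A uniformly chosen iterate is then $\epsilon$-accurate stationary, and each client draws $\mathcal O(NK)$ samples.\hfill$\square$

\section{Proof of Proposition~\ref{prop:counter}}
The function $F$ has bounded first and second derivatives, $G$ is quadratic with gradient variance $1$, and there is only one client. So the assumptions hold. We have $y^*\equiv0$ and $\nabla f(x)=\sin x$. The mixed derivative of $G$ vanishes, so
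\[
x_{k+1}=x_k-\alpha\big(\sin x_k+(1-\cos y_{k+1})\cos x_k\big),\qquad y_{k+1}=(1-\beta_k)y^{N-1}+\beta_k\zeta,
\]
where $\zeta$ is independent of $(x_k,y^{N-1})$. Put $b=1-\cos(\lambda/10)\in(0,1)$. Since $\lambda/10\le\beta_k\le\frac16$,
\[
\E[\cos y_{k+1}\mid x_k,y^{N-1}]=\cos\big((1-\beta_k)y^{N-1}\big)\cos\beta_k\le1-b.
\]
Expand the sine at $x_k$, using $|x_{k+1}-x_k|\le3\alpha$ and then $\cos^2x\ge1-|\sin x|$:
\[
\E\sin x_{k+1}-\E\sin x_k\le\alpha\E|\sin x_k|-\alpha b\,\E\cos^2x_k+\tfrac92\alpha^2\le2\alpha\E|\sin x_k|-\alpha b+\tfrac92\alpha^2.
\]
Summing over $k<K$ gives
\[
\frac2K\sum_{k=0}^{K-1}\E|\sin x_k|\ge b-\frac2{\alpha K}-\frac92\alpha.
\]
For large $K$ we have $\alpha=\bar\alpha/\sqrt K$, so the right side tends to $b$. Jensen's inequality now gives the lower bound $b^2/4$.\hfill$\square$

\end{document}
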